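\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\inv}{\mathrm{inv}}
\newcommand{\spu}{\mathrm{spu}}

\title{Weighted Risk Invariance: An Elementary Proof\\
that Spurious Features Are Discarded}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor whose reweighted risks agree across training environments is expected to ignore spurious features. The main theorem of \citet{wong} makes this precise for linear regression on environments in general position, and adds that general position holds with probability 1 under density ratio weighting. Its proof combines a blockwise computation of moments with a genericity result imported from earlier work. We give a self-contained proof of both parts in under a page. The first part comes from expanding one square, and the second from solving for one entry of each covariance matrix. The published statement needs two repairs, which we justify by counterexamples: the probability-1 claim requires more than $2d_{\spu}$ environments, and the scalar in the definition of general position must be allowed to vary when different pairs of environments are reweighted to different distributions. Our proof covers all weighting functions at once, and the numbers of environments it requires for density ratio weighting are optimal.
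\end{abstract}

\section{Introduction}
A model that leans on correlations peculiar to its training data can fail badly when the distribution shifts. Invariant learning guards against this by comparing several training environments and keeping only what they share \citep{peters,arjovsky}. One may ask, for instance, that the risk be equal in all of them \citep{krueger}. When the invariant features themselves shift, even the ideal predictor can violate this demand. \citet{wong} therefore introduced \emph{weighted risk invariance} (WRI), which compares risks after the distributions of those features have been matched.

Their Theorem 1 concerns a linear-Gaussian model with $d$ spurious features and $k>d$ environments, and it makes two assertions. First, if the environments are in general position, a linear predictor satisfying WRI has zero spurious coefficients. Second, under density ratio weighting, general position holds with probability 1. The first is derived by splitting the weighted moments into invariant, spurious and mixed blocks. The second is referred to \citet{arjovsky} and \citet{wald}, whose arguments use transversality.

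Here we prove both assertions directly. We stress that the printed statement cannot be proved word for word, because each assertion has a counterexample when read literally. The version we prove contains all that the original argument and its references establish, and it extends to weights that this argument does not reach.

The paper contributes the following.
\begin{itemize}[leftmargin=13pt,itemsep=0pt]
\item We give a short proof of the theorem (Thm.~\ref{thm:main}, Appendix~\ref{app:proofs}). It uses linear algebra and one elementary fact, which we also prove: a polynomial map into a space of higher dimension has an image of measure zero.
\item At no extra cost, the proof shows that general position is generic for other weighting functions when $k>2d$, in line with a conjecture of \citet{wong}. It also shows that $d+2$ generic environments already exclude spurious features under density ratio weighting.
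\item We show that both repairs are needed, and that our environment counts for density ratio weighting cannot be lowered (\S\ref{sec:limits}). These examples play no part in the proof of the theorem.
\end{itemize}

\section{Preliminaries}
\subsection{The causal model}
We work in the setting of \citet{wong}. The features are $X_{\inv}\in\R^{d_{\inv}}$ and $X_{\spu}\in\R^d$, where $d=d_{\spu}\ge1$. In environment $i\in\{1,\dots,k\}$, the invariant features have an arbitrary density $p_i$, and
\begin{equation}\label{eq:model}
Y=w_{\inv}^{*\top}X_{\inv}+\varepsilon,\quad \varepsilon\sim\mathcal N(0,\sigma_y^2),
\qquad
X_{\spu}=\mu_iY+\eta,\quad \eta\sim\mathcal N(0,\Sigma_i),
\end{equation}
with $X_{\inv},\varepsilon,\eta$ independent. A linear predictor is $f(X)=w_{\inv}^\top X_{\inv}+w_{\spu}^\top X_{\spu}$.

We identify the tuple of symmetric matrices $(\Sigma_1,\dots,\Sigma_k)$ with a point of $\R^N$, where $N=kd(d+1)/2$. A property holds \emph{with probability 1} if, for every fixed choice of the other parameters and of the weights, it fails only on a Lebesgue-null set of tuples. It then holds almost surely whenever the covariances have a joint density given everything else.

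\subsection{Reweighting under covariate shift}
Each pair of environments carries weights $\alpha_{ij},\alpha_{ji}\ge0$. These are functions of $X_{\inv}$ with
\[
\alpha_{ij}p_i=\alpha_{ji}p_j=:q_{ij},
\]
and we assume that $q_{ij}$ has finite mass and finite second moments. \emph{Density ratio weighting} aligns every environment with a reference environment, as in the proof of \citet{wong}, so that $q_{ij}=p_1$ for all pairs. \emph{Density weighting} takes $q_{ij}=p_ip_j$.

Write $\E_{ij}[g]$ for the expectation of $\alpha_{ij}(X_{\inv})\,g$ in environment $i$.

\begin{definition}
Let $\Risk^{i,j}(f)=\E_{ij}[(f(X)-Y)^2]$. The predictor $f$ satisfies \emph{WRI} if $\Risk^{i,j}(f)=\Risk^{j,i}(f)$ for all pairs.
\end{definition}

Pairs with $q_{ij}=0$ contribute nothing, and we omit them. Scaling both weights of a pair by a positive constant affects neither WRI nor any span below, so we take each remaining $q_{ij}$ to have mass 1. Then $\E_{ij}$ is simply expectation in \eqref{eq:model} with $X_{\inv}$ drawn from $q_{ij}$. In particular,
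\begin{equation}\label{eq:same}
(X_{\inv},Y)\text{ has the same law under }\E_{ij}\text{ and }\E_{ji}.
\end{equation}
Thus $m_{ij}=\E_{ij}[Y^2]$ and $h_{ij}=\E_{ij}[YX_{\inv}]/m_{ij}$ (set to $0$ if $m_{ij}=0$) are symmetric in $i,j$. They do not depend on any $\mu_l$ or $\Sigma_l$. The weighted moments of the spurious features are
\begin{equation}\label{eq:moments}
\Sigma^{i,j}=\E_{ij}[X_{\spu}X_{\spu}^\top]=\Sigma_i+m_{ij}\mu_i\mu_i^\top,
\qquad
\mu^{i,j}=2\,\E_{ij}[YX_{\spu}]=2m_{ij}\mu_i .
\end{equation}

\section{Generalization from weighted risks}
\subsection{General position and the main theorem}
Equal risks say nothing if the environments are all alike, so a diversity condition is needed. For $x\in\R^d$ and a symmetric array of reals $\gamma=(\gamma_{ij})$ indexed by the pairs, put
\[
G_{ij}(x,\gamma)=(\Sigma^{i,j}-\Sigma^{j,i})\,x+\gamma_{ij}\,(\mu^{i,j}-\mu^{j,i}).
\]

\begin{definition}
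Let $\Gamma$ be a linear space of such arrays. The environments are in \emph{general position for $\Gamma$} if the vectors $G_{ij}(x,\gamma)$ span $\R^d$ whenever $x\ne0$ and $\gamma\in\Gamma$.
\end{definition}

The spanning condition of \citet[Appendix A]{wong} is general position for the line $\Gamma_0$ of constant arrays. The space that the weights call for is
\[
\Gamma_\alpha=\bigl\{(t+z^\top h_{ij})_{ij}: t\in\R,\ z\in\R^{d_{\inv}}\bigr\},
\qquad \dim\Gamma_\alpha\le d_{\inv}+1 .
\]
If all the $q_{ij}$ coincide, as they do under density ratio weighting, then $\Gamma_\alpha=\Gamma_0$ and the two conditions are identical.

\begin{theorem}\label{thm:main}
Consider the model \eqref{eq:model} with any weights as above.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If the environments are in general position for $\Gamma_\alpha$, then every linear predictor satisfying WRI has $w_{\spu}=0$.
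\end{enumerate}
Suppose further that $q_{i1}\ne0$ for all $i\ge2$, which is automatic for density ratio weighting.
\begin{enumerate}[label=(\alph*),start=2,itemsep=0pt]
\item For any fixed $\Gamma$ with $k\ge 2d+\dim\Gamma$, general position for $\Gamma$ holds with probability 1.
\item If $k>d+\dim\Gamma_\alpha$, then with probability 1 every linear predictor satisfying WRI has $w_{\spu}=0$.
\end{enumerate}
In particular, under density ratio weighting, general position in the sense of \citet{wong} forces $w_{\spu}=0$, and it holds with probability 1 when $k>2d$.
\end{theorem}

Parts (a) and (b) are the two assertions of the original theorem. Taking $\Gamma=\Gamma_0$ in (b) gives its conjectured extension to other weights, for $k>2d$. Part (c) is a by-product: $d+2$ generic environments suffice under density ratio weighting, and $d+d_{\inv}+2$ suffice under density weighting when every $p_i$ overlaps $p_1$.

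\subsection{Why the statement has to be repaired}\label{sec:limits}
Theorem~\ref{thm:main} departs from the published wording in two places. The first is the use of $\Gamma_\alpha$ in (a). The original proof computes a scalar $\gamma$ from the pair $(1,2)$ and reuses it for all pairs. This is valid when the $q_{ij}$ coincide, but otherwise the conclusion can fail.

\begin{proposition}\label{prop:gamma}
There are three environments with $d=d_{\inv}=1$ that are in general position for $\Gamma_0$ under density weighting, although $f(X)=X_{\inv}+X_{\spu}$ satisfies WRI for every choice of weights.
\end{proposition}

The second is the bound $k>2d$. It is a hypothesis of the result of \citet{wald} on which the original proof relies. The published theorem asks only for $k>d$, and its definition of general position adds $\binom k2>2d$. These are not enough.

\begin{proposition}\label{prop:sharp}
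Use density ratio weighting, with $k\ge2$ and $\sigma_y>0$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $k\le d+1$ and the $\mu_i$ are not all equal, general position for $\Gamma_0$ fails.
\item If $k\le 2d$, it fails on a nonempty open set of parameters $(\mu_i,\Sigma_i)_{i\le k}$.
\item If $k\le d+1$, there is a nonempty open set of parameters for each of which some linear predictor with $w_{\spu}\neq0$ satisfies WRI.
\end{enumerate}
\end{proposition}

For example, $k=d+1\ge5$ meets both published inequalities, yet by (i) general position almost never holds. By (ii) and (iii), the counts in Theorem~\ref{thm:main}(b) and (c) are optimal for density ratio weighting. Both propositions are proved in Appendix~\ref{app:examples}.

\subsection{Comparison to the earlier proof}
\textbf{The risk computation~~} \citet{wong} expand the loss in the full feature vector and then compare the resulting blocks one at a time. We keep $w_{\inv}^\top X_{\inv}-Y$ together as a single random variable, whose second moment cancels by \eqref{eq:same}. The last step, that $w_{\spu}$ cannot be orthogonal to a spanning set, is theirs and goes back to \citet{arjovsky}.

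\smallskip\noindent
\textbf{The genericity argument~~} The larger saving is here. The earlier proof invokes Theorem 10 of \citet{arjovsky} or Lemma S4 of \citet{wald}. That route needs manifolds of matrices with prescribed rank, their dimensions, and Thom's transversality theorem. We instead name a vector $u$ that witnesses the failure to span. After a suitable scaling, each of the resulting equations contains its own covariance entry with coefficient exactly 1. Solving for these entries parametrizes the exceptional set by polynomials, and it only remains to count variables.

\section{Related works}
\textbf{Invariant learning~~} Linear general position was introduced by \citet{arjovsky} for invariant risk minimization. \citet{wald} adapted it to multi-domain calibration and also studied the model \eqref{eq:model}. \citet{rosenfeld} and \citet{huh} obtain guarantees from more than $d$ environments, for constraints other than equality of risks. Recently, \citet{wang} restated the theorem of \citet{wong} with a mixture of the environments as the reference, again obtaining the probability-1 claim by citation. Theorem~\ref{thm:main} covers such weights with $\Gamma_\alpha=\Gamma_0$.

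\smallskip\noindent
\textbf{Importance weighting~~} Correcting covariate shift by a density ratio is due to \citet{shimodaira}. \citet{segovia} weight both distributions at once, which is the form used in WRI.

\smallskip\noindent
\textbf{Genericity by counting parameters~~} That a smooth image of a lower-dimensional space is null is the classical easy case of Sard's theorem. Basing genericity arguments on this case alone is a known strategy, which \citet{bernard} develop and attribute to Gromov. What we add is the explicit parametrization for the present problem.

\section{Discussion}
\textbf{Limitations~~} Like the original theorem, ours concerns population risks, linear predictors and exactly known weights. It says nothing about learning the weights from data. When $\dim\Gamma_\alpha>1$, our counts use only the pairs that contain environment 1, and we do not claim that they are optimal.

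\section{Conclusion}
We showed that the guarantee for weighted risk invariance follows from one identity for the difference of two risks and one count of variables. The argument applies to all weights alike. For density ratio weighting it gives the exact thresholds: $2d+1$ generic environments for general position, and $d+2$ for the removal of spurious features.

\begin{thebibliography}{99}
\bibitem[Arjovsky et~al.(2019)]{arjovsky}
M.~Arjovsky, L.~Bottou, I.~Gulrajani, and D.~Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.

\bibitem[Bernard and Mandorino(2015)]{bernard}
P.~Bernard and V.~Mandorino. Some remarks on Thom's transversality theorem. \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.} (5), 14:361--386, 2015.

\bibitem[Huh and Baidya(2022)]{huh}
D.~Huh and A.~Baidya. The missing invariance principle found -- the reciprocal twin of invariant risk minimization. In \emph{NeurIPS}, 2022.

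\bibitem[Krueger et~al.(2021)]{krueger}
D.~Krueger et~al. Out-of-distribution generalization via risk extrapolation (REx). In \emph{ICML}, 2021.

\bibitem[Peters et~al.(2016)]{peters}
J.~Peters, P.~B\"uhlmann, and N.~Meinshausen. Causal inference by using invariant prediction: identification and confidence intervals. \emph{J. R. Stat. Soc. B}, 78:947--1012, 2016.

\bibitem[Rosenfeld et~al.(2021)]{rosenfeld}
E.~Rosenfeld, P.~Ravikumar, and A.~Risteski. The risks of invariant risk minimization. In \emph{ICLR}, 2021.

\bibitem[Segovia-Mart\'in et~al.(2023)]{segovia}
J.~I. Segovia-Mart\'in, S.~Mazuelas, and A.~Liu. Double-weighting for covariate shift adaptation. In \emph{ICML}, 2023.

\bibitem[Shimodaira(2000)]{shimodaira}
H.~Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. \emph{J. Statist. Plann. Inference}, 90:227--244, 2000.

\bibitem[Wald et~al.(2021)]{wald}
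Y.~Wald, A.~Feder, D.~Greenfeld, and U.~Shalit. On calibration and out-of-domain generalization. In \emph{NeurIPS}, 2021.

\bibitem[Wang et~al.(2026)]{wang}
Y.~Wang et~al. S2Aligner: Pair-efficient and transferable pre-training for sparse text-attributed graphs. arXiv:2605.18579, 2026.

\bibitem[Wong et~al.(2024)]{wong}
G.~Wong, J.~Gleason, R.~Chellappa, Y.~Wald, and A.~Liu. Weighted risk invariance: Domain generalization under invariant feature shift. \emph{Transactions on Machine Learning Research}, 2024. arXiv:2407.18428.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Put $v=w_{\spu}$, $Z=w_{\inv}^\top X_{\inv}-Y$ and $\gamma_{ij}=w_{\inv}^\top h_{ij}-1$. Then $\gamma\in\Gamma_\alpha$ and $\E_{ij}[ZY]=\gamma_{ij}m_{ij}$. Since $\eta$ is centered and independent of $Z$, we get $2\E_{ij}[ZX_{\spu}]=\gamma_{ij}\mu^{i,j}$, and so
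\[
\Risk^{i,j}(f)=\E_{ij}\bigl[(Z+v^\top X_{\spu})^2\bigr]
=\E_{ij}[Z^2]+v^\top\bigl(\Sigma^{i,j}v+\gamma_{ij}\mu^{i,j}\bigr).
\]
By \eqref{eq:same}, both $\E_{ij}[Z^2]$ and $\gamma_{ij}$ are symmetric in $i,j$. Hence
\begin{equation}\label{eq:gap}
\Risk^{i,j}(f)-\Risk^{j,i}(f)=v^\top G_{ij}(v,\gamma).
\end{equation}
Under WRI, $v$ is orthogonal to every $G_{ij}(v,\gamma)$. If $v\ne0$ these vectors span $\R^d$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
If general position fails, there are nonzero $u,x\in\R^d$ and $\gamma\in\Gamma$ with $u^\top G_{i1}(x,\gamma)=0$ for $i=2,\dots,k$. By \eqref{eq:moments}, these equations read
\begin{equation}\label{eq:bad}
u^\top\Sigma_i\,x=u^\top\Sigma_1x
-m_{i1}\,u^\top\bigl[(\mu_i\mu_i^\top-\mu_1\mu_1^\top)x+2\gamma_{i1}(\mu_i-\mu_1)\bigr].
\end{equation}
Rescale $u$ and the pair $(x,\gamma)$ so that the \emph{first} nonzero coordinates of $u$ and $x$ are $u_a=1$ and $x_b=1$.

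The variable $(\Sigma_i)_{ab}=(\Sigma_i)_{ba}$ now has coefficient 1 in \eqref{eq:bad}. Indeed, if $a=b$ its coefficient is $u_ax_a=1$. Otherwise it is $u_ax_b+u_bx_a=1$, because $x_a=0$ when $a<b$ and $u_b=0$ when $b<a$.

So \eqref{eq:bad} expresses the $k-1$ entries $(\Sigma_2)_{ab},\dots,(\Sigma_k)_{ab}$ as polynomials in the other $N-(k-1)$ covariance entries, the at most $2(d-1)$ free coordinates of $u$ and $x$, and $\gamma$. The failing tuples therefore lie in the images of $d^2$ polynomial maps $\R^n\to\R^N$, one for each $(a,b)$, with
\[
n\le N-(k-1)+2(d-1)+\dim\Gamma<N .
\]
Such an image is null. The map is Lipschitz on any unit cube, so cutting the cube into $M^n$ equal subcubes covers its image by $M^n$ balls of radius $O(1/M)$. Their total volume $O(M^{n-N})$ tends to $0$, and countably many unit cubes cover $\R^n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
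Suppose WRI holds with $v=w_{\spu}\ne0$. In \eqref{eq:gap}, divide $v$ and $\gamma$ by the first nonzero coordinate of $v$. This gives a normalized solution of \eqref{eq:bad} with $u=x$ and $\gamma\in\Gamma_\alpha$. The argument for (b) now applies with one vector in place of two, so that $n\le N-(k-1)+(d-1)+\dim\Gamma_\alpha<N$.
\end{proof}

\section{Counterexamples}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:gamma}]
Take $w^*_{\inv}=\sigma_y=1$ and
\[
(\mu_1,\Sigma_1)=(1,5),\qquad (\mu_2,\Sigma_2)=(\mu_3,\Sigma_3)=(-1,1).
\]
Let $p_1,p_2,p_3$ be normal with variance 1 and means $0,2,4$. Both $k>d$ and $\binom k2>2d$ hold.

The residual $f(X)-Y$ is $X_{\inv}+\eta$ in environment 1 and $-X_{\inv}-2\varepsilon+\eta$ in the other two. Given $X_{\inv}$, its second moment is $X_{\inv}^2+5$ in all three. Hence WRI holds for every choice of weights.

Under density weighting, $q_{12}=\mathcal N(1,\frac12)$ and $q_{13}=\mathcal N(2,\frac12)$, so $m_{12}=\frac52$ and $m_{13}=\frac{11}2$. For constant $\gamma$, \eqref{eq:moments} gives $G_{1j}(x,\gamma)=4(x+\gamma m_{1j})$ for $j=2,3$. These two numbers vanish together only if $x=\gamma=0$, so general position for $\Gamma_0$ holds.
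\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
All the $m_{ij}$ equal one number $m>0$. For constant $\gamma$, every $G_{ij}$ therefore lies in the span of the $k-1$ vectors
\[
G_{i1}(x,\gamma)=D_ix+\gamma c_i,\qquad
D_i=\Sigma_i-\Sigma_1+m(\mu_i\mu_i^\top-\mu_1\mu_1^\top),\quad c_i=2m(\mu_i-\mu_1).
\]

(i) Choose $u$ with $u^\top c_i\ne0$ for some $i$. The equations $u^\top(D_ix+\gamma c_i)=0$ are at most $d$ linear conditions on $(x,\gamma)\in\R^{d+1}$, so they have a nonzero solution. It has $x\ne0$, since $x=0$ would force $\gamma=0$.

For (ii) and (iii) it suffices to treat the largest $k$, because deleting environments only deletes equations. Any symmetric matrices $D_i$ and vectors $c_i$ can occur with positive definite covariances: take $\mu_1=0$, $\mu_i=c_i/(2m)$, $\Sigma_1=\tau I$ and $\Sigma_i=\tau I+D_i-m\mu_i\mu_i^\top$ with $\tau$ large. In each case we choose $D_i,c_i$ so that the relevant square system has a solution with invertible Jacobian. The implicit function theorem then gives a nearby solution for all nearby parameters.

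(ii) The case $d=1$ follows from (i). For $d\ge2$ and $k=2d$, let the $2d-1$ forms $u^\top(D_ix+\gamma c_i)$ be
\[
u_1x_1,\qquad u_2x_2,\qquad \gamma u_1,\qquad
u_1x_l+u_lx_1,\qquad u_2x_l+u_lx_2\qquad(3\le l\le d).
\]
Fix $u_1=x_2=1$. As functions of the other $2d-1$ variables, the forms vanish at the origin, with linear parts $x_1,\ u_2,\ \gamma,\ x_l,\ u_l$. The Jacobian is a permutation matrix.

(iii) Let $k=d+1$ and $w_{\inv}=0$, so that $\gamma=-1$. By \eqref{eq:gap}, WRI says that the $d$ polynomials $v^\top D_iv-c_i^\top v$ vanish at $v=w_{\spu}$. Choose them to be $v_1^2-v_1$ and $v_1v_l$ for $2\le l\le d$. They vanish at $v=(1,0,\dots,0)$, where the Jacobian is the identity.
\end{proof}

\end{document}
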